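# A Square-Root Law for Stability and Welfare in Two-Sided Market Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings that maximize the number of matches in a two-sided market may give individual candidates a reason to ignore them, and removing this incentive entirely can cost half of the matches. We determine how much welfare is recovered by tolerating a small incentive, assuming known preferences and position-based examination. Call a policy $\epsilon$-stable if every candidate receives at least a $1-\epsilon$ fraction of the expected matches she could get by committing to a ranking of her own. We prove that every market has independently randomized rankings that are $\epsilon$-stable and achieve a $(1+\sqrt{\epsilon})/2$ fraction of the optimal welfare. Under the examination model $1/x$ this fraction is best possible for every $\epsilon\in(0,1)$, even if the platform correlates the rankings. The same curve is the exact price of stability of multiplicative $\epsilon$-equilibria in mixed strategies for valid utility games with monotone welfare. For every non-constant examination model of the employers, the worst-case fraction for independent rankings is $1/(1+\mu)+\Theta(\sqrt\epsilon)$, where $\mu$ is an explicit crowding index and the worst case includes the candidates' examination model. Finally, using correlated rankings, we compute in polynomial time an $\epsilon$-stable policy with a $1/2+\sqrt\epsilon/3-O(\epsilon)$ fraction of the optimum.

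## 1 Introduction

In a conventional recommender system, the best ranking for each user is also best for the users as a group, and the Probability Ranking Principle [14] says how to find it. Job platforms and dating services lack this property, because an application uses up attention that would otherwise go to someone else. Su and Joachims [18] modeled this with position bias on both sides of the market and proposed to optimize all rankings jointly. Later work developed their framework into practical methods [17, 20].

Joint optimization asks some candidates to give way. For example, a strong candidate may be directed to a small firm so that a popular firm has time for applicants with no alternative. She would do better to disregard her ranking. Su and Joachims observed that the optimal rankings need not form an equilibrium and proposed constraints that limit the gain from deviating. They left open how to handle the gain aggregated over all employers, and they did not bound the welfare that such constraints cost. Tomita [19] recently took equilibrium as the design goal and gave a best-response heuristic for it.

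In this work, we ask what fraction of the optimal welfare can be guaranteed when each candidate may forgo an $\epsilon$ fraction of her best attainable utility. The market is a valid utility game, so exact equilibria achieve one half [21]. In such games even the best correlated equilibrium may do no better [8], and the smoothness bound, which covers all approximate equilibria, gets weaker as $\epsilon$ grows [16]. The closest results on the *best* approximately stable outcome concern deterministic matchings. With symmetric values, Anshelevich, Das and Naamad [1] guarantee a fraction $1/(2(1-\epsilon))$ for $\epsilon\le 1/2$, and Fernandez Abad, Klumper and Schäfer [7] give the tight trade-off for asymmetric values. These gains are linear in $\epsilon$. Related trade-offs have been studied for congestion games [6] and for coarse correlated equilibria of general games [12], and exact equilibria of congestion games with priorities are analyzed in [4]. In selfish routing, Cheng and Jiang [5] show that an $\epsilon$-equilibrium can improve on the cost of an exact one by order $\sqrt\epsilon$ at most.

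Our main contribution is the exact trade-off under the examination model $1/x$ used in [18]. The guaranteed fraction of the optimal welfare is

$$\frac{1+\sqrt\epsilon}{2}.$$

Thus a tolerance of 1% raises the guarantee from 50% to 55%, and a tolerance of 4% raises it to 60%. The guarantee concerns the true expected number of matches and holds for all non-increasing examination models (Theorem 3). For $1/x$ it cannot be improved, even if stability is required only on average and only against the naive ranking (Theorem 4). This also determines the price of stability of approximate mixed equilibria in valid utility games (Corollary 5). We then show that, for independent rankings, the worst-case gain has order $\sqrt\epsilon$ under every non-constant examination model of the employers (Theorems 7 and 8). With correlated rankings, a gain of this order is achievable in polynomial time (Theorem 9).

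## 2 Problem Formulation

We use the model of [18], allowing the two sides to examine differently. There are finite sets $\mathcal C$ of candidates and $\mathcal J$ of employers, with known preferences $r(c,j),r(j,c)\in[0,1]$. Each employer $j$ orders the candidates by decreasing $r(j,\cdot)$. The *naive ranking* $Q^c_{naive}$ of candidate $c$ orders the employers by decreasing $r(c,\cdot)$. Ties are broken in a fixed way that is part of the market. The examination functions $v,w:\{1,2,\dots\}\to[0,1]$ are non-increasing, with $v(1)=w(1)=1$.

A *policy* $\pi$ is a distribution over profiles of rankings, with one ranking of $\mathcal J$ for each candidate. Given the profile, candidates act independently, and $c$ applies to the employer $j$ in position $k$ with probability $r(c,j)v(k)$. Let $N_{c,j}$ be the number of applicants whom $j$ orders ahead of $c$. An application from $c$ becomes a match with probability $r(j,c)w(1+N_{c,j})$. The utility $U_c(\pi)$ is the expected number of matches of $c$. We write $\mathbf{SW}(\pi)=\sum_cU_c(\pi)$ and $\mathbf{OPT}=\max_\pi\mathbf{SW}(\pi)$. The maximum is attained by a deterministic profile.

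A policy is *independent* if the candidates' rankings are drawn independently, as in [18]. It is then described by doubly stochastic matrices $\mathbf P=(P^c)_{c\in\mathcal C}$. With $P_{c,j}=r(c,j)\sum_k[P^c]_{j,k}v(k)$ denoting the probability that $c$ applies to $j$,

$$U_c(\mathbf P)=\sum_{j}P_{c,j}\,r(j,c)\,\mathbb E[w(1+N_{c,j})].$$

Let $U_c(Q,\pi)$ be the utility of $c$ when she uses the stochastic ranking $Q$, drawn independently of everything else, and the others follow $\pi$. This is linear in $Q$. Throughout, $\epsilon\in(0,1)$. A policy is **$\epsilon$-stable** if

$$U_c(\pi)\ge(1-\epsilon)\,U_c(Q,\pi)\qquad\text{for all }c\text{ and all }Q. \tag{1}$$

This is an aggregated version of Constraint 2 in [18], imposed against every ranking. We use a relative tolerance because rescaling all $r(j,c)$ rescales all utilities. For independent policies, (1) defines an approximate mixed Nash equilibrium. For other policies it defines an approximate coarse correlated equilibrium, in which a candidate decides whether to deviate before seeing her ranking. A policy is **weakly $\epsilon$-stable** if it satisfies the following consequence of (1):

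$$\mathbf{SW}(\pi)\ge(1-\epsilon)\sum_cU_c(Q^c_{naive},\pi). \tag{2}$$

Let $W(n)=\sum_{k\le n}w(k)$ and $V(n)=\sum_{k\le n}v(k)$. We extend $W$ to a concave function on $[0,\infty)$ by linear interpolation. The set $\mathcal C_j(\tau)=\{c:r(j,c)>\tau\}$ is an initial segment of the order of $j$. If $n_c(S)$ counts the members of $S$ ahead of $c$ in this order, then the applicant set $S$ produces

$$F_j(S):=\sum_{c\in S}r(j,c)\,w(1+n_c(S))=\int_0^1W\big(|S\cap\mathcal C_j(\tau)|\big)\,d\tau \tag{3}$$

expected matches. The integral shows that $F_j$ is monotone and submodular.

Finally, the *crowding index* of an examination function is

$$\mu(w)=1-\inf_{n\ge1}\frac{n\,w(n+1)}{W(n)}\in[0,1].$$

It is zero only for constant $w$. It equals $1$ for $w(x)=1/x$ and for every summable $w$.

## 3 Stable rankings in two-sided markets

In this section, we turn an arbitrary reference policy into a stable one by mixing each candidate's reference ranking with a best response. Mixing prescribed and selfish behavior is familiar from Stackelberg routing [15] and public service advertising [2]. Here the mixing probability is chosen separately for each candidate, as large as her own stability constraint permits.

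The square root arises as follows. A candidate who loses at most a fraction $\sqrt\epsilon$ by following the reference can be made to follow it with probability $\sqrt\epsilon$. A candidate who loses more earns noticeably more by deviating than she gives up at her reference employers. Both cases improve on the worst case for exact equilibria by order $\sqrt\epsilon$.

Fix an independent *reference policy* $\mathbf R$. Given an independent policy $\mathbf Y$ and $z\in[\epsilon,1]^{\mathcal C}$, the *blend* $\mathbf P$ is the independent policy

$$P^c=z_cR^c+(1-z_c)Y^c .$$

Write $O_c=U_c(R^c,\mathbf P)$ and $D_c=U_c(Y^c,\mathbf P)$, so that $U_c(\mathbf P)=z_cO_c+(1-z_c)D_c$. For $A\ge0$ and $B>0$, we call $\mathbf R$ an *$(A,B)$-certificate for the value $T$* if every blend satisfies

$$T\le A\cdot\mathbf{SW}(\mathbf P)+B\sum_c\frac{z_cO_c}{z_c-\epsilon}. \tag{4}$$

When $z_c=\epsilon$, the summand is read as $0$ if $O_c=0$ and as $+\infty$ otherwise.

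**Lemma 1.** *If $\mathbf R$ is an $(A,B)$-certificate for $T$, then some blend $\mathbf P$ is $\epsilon$-stable and satisfies*
$$\mathbf{SW}(\mathbf P)\ge\frac{T}{A+B/(1-\epsilon)}.$$

*Proof.* For a pair $(\mathbf Y,z)$ with blend $\mathbf P$, define the slack
$$s_c=U_c(\mathbf P)-(1-\epsilon)D_c=z_cO_c-(z_c-\epsilon)D_c .$$
Map $(\mathbf Y,z)$ to the set of all $(\mathbf Y',z')$ such that, for every $c$, the matrix $Y'^c$ maximizes $U_c(\cdot,\mathbf P)$ and $z'_c$ maximizes $z'_cs_c$ over $[\epsilon,1]$. The domain is compact and convex. Both objectives are continuous, and each is linear in the variable being chosen. The map therefore has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point.

At the fixed point, $D_c$ is the best-response utility of $c$. If $s_c<0$, then $z_c=\epsilon$ and hence $s_c=\epsilon O_c\ge0$, a contradiction. So $\mathbf P$ is $\epsilon$-stable.

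We claim that the summand of $c$ in (4) is at most $U_c(\mathbf P)/(1-\epsilon)$. There are three cases.

- If $s_c>0$, then $z_c=1$ and $U_c(\mathbf P)=O_c$, which gives equality.
- If $s_c=0$ and $z_c>\epsilon$, the summand equals $D_c=U_c(\mathbf P)/(1-\epsilon)$.
- If $s_c=0$ and $z_c=\epsilon$, then $O_c=0$ and the summand vanishes.

Summing over $c$ in (4) completes the proof. □

**Lemma 2.** *Every independent policy $\mathbf R$ is a $\big(1,(1-\sqrt\epsilon)^2\big)$-certificate for $\mathbf{SW}(\mathbf R)$.*

*Proof.* Generate a blend as follows. Each candidate independently draws a set of applications according to $R^c$ and tosses a coin with heads probability $z_c$. On heads she submits these applications. On tails she submits a fresh draw according to $Y^c$.

Fix an employer $j$. Let $S$ be the set of candidates whose first draw contains $j$, and let $X$ be the set of actual applicants. Since $F_j$ is monotone and $n_c(S\cup X)\ge n_c(X)$,
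$$F_j(S)\le F_j(S\cup X)\le F_j(X)+\sum_{c\in S\setminus X}r(j,c)\,w(1+n_c(X)).$$
Every $c\in S\setminus X$ tossed tails. The event that $c\in S$ and $c$ tossed tails has probability $(1-z_c)R_{c,j}$ and is independent of $n_c(X)$. Taking expectations and summing over $j$ gives

$$\mathbf{SW}(\mathbf R)\le\mathbf{SW}(\mathbf P)+\sum_c(1-z_c)O_c. \tag{5}$$

The identity $(1-\sqrt\epsilon)^2z-(1-z)(z-\epsilon)=(z-\sqrt\epsilon)^2$ shows that $1-z\le(1-\sqrt\epsilon)^2z/(z-\epsilon)$ for $z>\epsilon$. Hence (5) implies (4). □

Since $1+(1-\sqrt\epsilon)^2/(1-\epsilon)=2/(1+\sqrt\epsilon)$, the two lemmas give our main guarantee.

**Theorem 3.** *For every market and every independent policy $\mathbf R$, there is an independent $\epsilon$-stable policy $\mathbf P$ with $\mathbf{SW}(\mathbf P)\ge\frac{1+\sqrt\epsilon}{2}\,\mathbf{SW}(\mathbf R)$. In particular, some independent $\epsilon$-stable policy satisfies*
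$$\mathbf{SW}(\mathbf P)\ge\frac{1+\sqrt\epsilon}{2}\,\mathbf{OPT}.$$

**Optimality of the guarantee.** The next theorem, proved in the Appendix, shows that no policy does better in the worst case. It covers the model $v(x)=w(x)=1/x$ of [18], as well as exponential examination.

**Theorem 4.** *Suppose that $\mu(v)=\mu(w)=1$ and that $w$ is convex. For every $\epsilon\in(0,1)$ and $\eta>0$, there is a market with these examination functions and $\mathbf{OPT}>0$ in which every weakly $\epsilon$-stable policy $\pi$, independent or not, satisfies*
$$\mathbf{SW}(\pi)\le\Big(\frac{1+\sqrt\epsilon}{2}+\eta\Big)\mathbf{OPT}.$$

For these models, protecting every candidate against every deviation therefore has the same worst-case cost as the single constraint (2).

**Necessity of randomization.** Theorem 3 fails for deterministic rankings. Let both sides examine only the top position, and take two candidates and two employers with all $r(c,j)=1$. Employer $j_1$ has preference $1$ for both candidates and orders $c_1$ first. Employer $j_2$ has preference $s<1-\epsilon$ for $c_1$ and $0$ for $c_2$. A deterministic $\epsilon$-stable profile sends $c_1$ to $j_1$ and has welfare $1$, while $\mathbf{OPT}=1+s$. So in this model deterministic rankings guarantee at most $1/(2-\epsilon)$, which is about 50.25% at $\epsilon=0.01$.

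**Valid utility games.** Consider a finite game with disjoint action sets and payoffs $u_c\ge0$. Its welfare is a nonnegative monotone submodular function $f$ of the set of chosen actions. It is a *valid utility game* [21, 8] if every profile $a$ satisfies $\sum_cu_c(a)\le f(a)$ and $u_c(a)\ge f(a)-f(a_{-c})$ for all $c$.

**Corollary 5.** *Every such game has a profile of independent mixed strategies that satisfies (1) and achieves a $(1+\sqrt\epsilon)/2$ fraction of the optimal welfare. No larger fraction can be guaranteed, even by correlated distributions that satisfy (1).*

*Proof.* The proof of Lemma 1 uses only that expected payoffs are multilinear, nonnegative, and sum to at most the welfare. Let $o$ be an optimal profile, and draw $a$ from a blend with reference $o$, using coins as in Lemma 2. Monotonicity, submodularity and validity give
$$f(o)\le f(a)+\sum_{c\text{ tails}}\big(f(a_{-c}\cup\{o_c\})-f(a_{-c})\big)\le f(a)+\sum_{c\text{ tails}}u_c(o_c,a_{-c}).$$
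Taking expectations yields (5), and the guarantee follows as before.

For the converse, it suffices by Theorem 4 to check that markets are valid utility games. For a set of (candidate, ranking) pairs, let $f$ be the expected number of matches when each pair applies as an independent copy of its candidate. By (3), $f$ is monotone and submodular, and on profiles it equals $\mathbf{SW}$. Removing a candidate never lowers the utility of another, so her marginal contribution is at most her utility. □

## 4 Social Welfare vs. Stability under General Examination Models

When the attention of employers decays slowly, crowding is less harmful and the guarantee should exceed one half. To quantify this, we take as reference a maximizer of an *upper* bound on welfare:

$$\mathbf{SW}_{upper}(\mathbf R):=\sum_j\int_0^1W\Big(\sum_{c\in\mathcal C_j(\tau)}R_{c,j}\Big)d\tau. \tag{6}$$

By (3) and Jensen's inequality, $\mathbf{SW}_{upper}\ge\mathbf{SW}$, so its maximum is at least $\mathbf{OPT}$. Each integral is a nonnegative combination of at most $|\mathcal C|$ concave piecewise linear functions. Maximizing (6) is therefore a linear program of polynomial size.

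For $\mu\in[0,1]$, define
$$G=\tfrac43\sqrt{\mu\epsilon}+\tfrac12\mu\epsilon,\qquad \beta_\mu(\epsilon)=\Big(\mu+\frac1{(1-\epsilon)(1+G)}\Big)^{-1}.$$
The next lemma applies a smoothness inequality, in the sense of [16], at every position of an employer's list and then averages over the positions.

**Lemma 6.** *Let $\mu\in[\mu(w),1]$. Every independent policy $\mathbf R$ is a $\big(\mu,1/(1+G)\big)$-certificate for $\mathbf{SW}_{upper}(\mathbf R)$.*

*Proof.* Fix a blend $\mathbf P$. We may assume that $O_c=0$ whenever $z_c=\epsilon$, since otherwise (4) is trivial. Fix $j$ and $\tau$, and number the members of $\mathcal C_j(\tau)$ as $1,\dots,n$ in the order of $j$. Set
$$m=\sum_{c\le n}R_{c,j},\qquad \omega_c=\mathbb E[w(1+N_{c,j})],\qquad o_c=R_{c,j}\,\omega_c,\qquad \Phi=\sum_{c\le n}P_{c,j}\,\omega_c,$$
where the expectation is under $\mathbf P$. Note that $\omega_1\ge\dots\ge\omega_n$. Integrating over $\tau$ and summing over $j$ turns $W(m)$, $\Phi$ and $o_c$ into $\mathbf{SW}_{upper}(\mathbf R)$, $\mathbf{SW}(\mathbf P)$ and $O_c$. It thus suffices to prove

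$$(1+G)\big(W(m)-\mu\Phi\big)\le\sum_{c\le n}\frac{z_co_c}{z_c-\epsilon}. \tag{7}$$

This is clear if $m=0$, so assume $m>0$. For every integer $k\ge0$, concavity and the definition of $\mu(w)$ give
$$W(m)\le W(k)+(m-k)w(k+1)\le\mu W(k)+m\,w(k+1).$$
Put $k=N_{c,j}$ and take expectations. Independence gives $\mathbb E[W(N_{c,j})]=\sum_{d<c}P_{d,j}\omega_d$, so

$$W(m)\le\mu\sum_{d<c}P_{d,j}\,\omega_d+m\,\omega_c\qquad(c=1,\dots,n). \tag{8}$$

Let $q_c=\sum_{d\le c}R_{d,j}/m$. Average (8) with weights $R_{c,j}/m$ and use $P_{c,j}\ge z_cR_{c,j}$ to obtain

$$W(m)\le\mu\sum_c(1-q_c)P_{c,j}\,\omega_c+\sum_co_c\le\mu\Phi+\sum_c(1-\mu q_cz_c)\,o_c. \tag{9}$$

For $z>\epsilon$ and $q\ge0$, the inequality of arithmetic and geometric means gives
$$\frac z{z-\epsilon}+\mu qz=1+\mu q\epsilon+\frac\epsilon{z-\epsilon}+\mu q(z-\epsilon)\ge1+\gamma(q),$$
where $\gamma(q)=2\sqrt{\mu q\epsilon}+\mu q\epsilon$. Candidates with $z_c=\epsilon$ have $o_c=0$. Hence (9) implies
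$$W(m)-\mu\Phi\le\sum_c\frac{z_co_c}{z_c-\epsilon}-\sum_c\gamma(q_c)\,o_c .$$
With $q_0=0$ we have $o_c\ge m\,\omega_n(q_c-q_{c-1})$. Since $\gamma$ is non-decreasing,
$$\sum_c\gamma(q_c)\,o_c\ge m\,\omega_n\int_0^1\gamma(q)\,dq=G\,m\,\omega_n\ge G\big(W(m)-\mu\Phi\big).$$
The last step is (8) with $c=n$. The last two displays give (7). □

Applying Lemma 1 to a maximizer of (6) yields the following guarantee.

**Theorem 7.** *Let $\mu=\mu(w)$. Every market has an independent $\epsilon$-stable policy $\mathbf P$ with $\mathbf{SW}(\mathbf P)\ge\beta_\mu(\epsilon)\,\mathbf{OPT}$. As $\epsilon\to0$,*
$$\beta_\mu(\epsilon)=\frac1{1+\mu}+\frac{4\sqrt{\mu\epsilon}}{3(1+\mu)^2}+O(\epsilon).$$

The constant term and the exponent $1/2$ are both optimal for independent policies. The proof is in the Appendix.

**Theorem 8.** *For every non-constant $w$ there is a constant $K_w$ with the following property. For every $\epsilon\in(0,1)$ there is a market with $\mathbf{OPT}>0$, in which employers examine according to $w$ and candidates examine only the top position, such that every independent $\epsilon$-stable policy satisfies*
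$$\mathbf{SW}(\mathbf P)\le\Big(\frac1{1+\mu(w)}+K_w\sqrt\epsilon\Big)\mathbf{OPT}.$$

## 5 Computing stable rankings

Lemma 1 relies on a fixed point. If the platform may correlate the rankings, a certificate also leads to an efficient algorithm. We use the ellipsoid approach of Papadimitriou and Roughgarden [13], with the derandomization of Jiang and Leyton-Brown [10]. Adding a welfare guarantee to this approach is NP-hard in general succinct games [3]. In our setting, inequality (4) supplies the required separation oracle.

**Theorem 9.** *Let the market, $\epsilon$ and $\eta\in(0,1)$ be given by rational numbers. In time polynomial in the input length, one can compute an $\epsilon$-stable policy $\pi$, given as a distribution over polynomially many profiles, with either of the following guarantees:*

*(a) $\mathbf{SW}(\pi)\ge(1-\eta)\frac{1+\sqrt\epsilon}2\,\mathbf{SW}(\mathbf R)$, for any given rational independent policy $\mathbf R$;*

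*(b) $\mathbf{SW}(\pi)\ge(1-\eta)\,\beta_\mu(\epsilon)\,\mathbf{OPT}$, for any given rational $\mu\in[\mu(w),1]$.*

Part (a) stabilizes the output of any existing optimizer, such as those of [17, 20]. In part (b), the choice $\mu=1$ is always allowed and gives $\beta_1(\epsilon)=1/2+\sqrt\epsilon/3-O(\epsilon)$.

*Proof.* For (a), use the certificate of Lemma 2. For (b), maximize (6) and use Lemma 6. In both cases $A$ and $T$ are rational. They are computable in polynomial time, because the distribution of each $N_{c,j}$ under an independent policy is obtained by convolution. Increase $B$ to a rational number by a factor of at most $1+\eta/2$, which preserves (4). Set
$$\beta=\frac1{A+B/(1-\epsilon)},\qquad\kappa=\frac{\beta B}{1-\epsilon}=1-\beta A>0 .$$
Let $\theta=(1-\eta/2)\beta T$ if $T>0$, and $\theta=-1$ if $T=0$. It suffices to find an $\epsilon$-stable policy with welfare above $\theta$.

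Let $\mathcal K$ be the cone of tuples $\mathbf Z=(Z^c)$ in which each $Z^c$ is a nonnegative matrix whose row and column sums all equal some $\lambda_c$. Extend $U_c(\cdot,\pi)$ linearly and define
$$\mathcal L(\mathbf Z,\pi)=\mathbf{SW}(\pi)+\sum_c\big(\lambda_cU_c(\pi)-(1-\epsilon)U_c(Z^c,\pi)\big).$$
Given a rational $\mathbf Z\in\mathcal K$, we find a deterministic profile $\sigma$ with $\mathcal L(\mathbf Z,\sigma)\ge\beta T>\theta$ in two steps.

- **Step 1.** Let $Y^c=Z^c/\lambda_c$, with $Y^c$ arbitrary if $\lambda_c=0$. Form the blend $\mathbf P$ with
$$z_c=\frac{\kappa+\epsilon\lambda_c}{\kappa+\lambda_c}\in(\epsilon,1].$$
Then $(\kappa+\lambda_c)(1-z_c)=(1-\epsilon)\lambda_c$ and $\kappa+\lambda_c=\beta B/(z_c-\epsilon)$. The terms $D_c$ cancel, and (4) gives
$$\mathcal L(\mathbf Z,\mathbf P)=\beta A\,\mathbf{SW}(\mathbf P)+\sum_c\big((\kappa+\lambda_c)U_c(\mathbf P)-(1-\epsilon)\lambda_cD_c\big)=\beta\Big(A\,\mathbf{SW}(\mathbf P)+B\sum_c\frac{z_cO_c}{z_c-\epsilon}\Big)\ge\beta T.$$

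- **Step 2.** The value $\mathcal L(\mathbf Z,\mathbf P)$ is affine in each $P^c$, with coefficients computable in polynomial time. Replace the matrices one at a time by maximizing permutation matrices, each found by solving an assignment problem. The value never decreases, and the result is $\sigma$.

Thus the polyhedron $\{\mathbf Z\in\mathcal K:\mathcal L(\mathbf Z,\sigma)\le\theta\text{ for all }\sigma\}$ is empty. It has a polynomial-time separation oracle whose output inequalities have polynomial encoding length, independent of the query. Given such an oracle, the ellipsoid method establishes emptiness in polynomial time, and the inequalities returned during its run are already infeasible [9, Chapter 6]. We obtain polynomially many profiles $\sigma_i$ with
$$\min_{\mathbf Z\in\mathcal K}\max_i\mathcal L(\mathbf Z,\sigma_i)>\theta .$$
The dual of this polynomial-size linear program gives a distribution $\pi$ on the $\sigma_i$ with $\mathcal L(\mathbf Z,\pi)>\theta$ for all $\mathbf Z\in\mathcal K$. Taking $\mathbf Z=0$ shows that $\mathbf{SW}(\pi)>\theta$. Taking $Z^c=\lambda Q$, all other matrices zero, and $\lambda\to\infty$ shows (1). □

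## 6 Discussion and Future work

We have determined the worst-case trade-off between stability and welfare under the examination model $1/x$, and for valid utility games as a class. The guarantee has infinite slope at $\epsilon=0$, so a platform that insists on exact equilibrium gives up much more worst-case welfare than the incentive it removes. These are worst-case statements. The markets that approach the bound for $1/x$ are very large, and typical markets may lose far less.

Three questions remain open. (1) Our polynomial-time guarantee relative to $\mathbf{OPT}$ has coefficient $1/3$ on $\sqrt\epsilon$, against $1/2$ in Theorem 3, and it uses correlated rankings. We do not know whether either limitation is necessary. (2) For $0<\mu(w)<1$, which includes the DCG discount, we identify the order of the gain but not the whole curve. Theorem 8 also covers neither correlated policies nor markets with $v=w$. (3) Our notion of stability concerns only the candidates. It would be useful to understand the trade-off when employers can also deviate.

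## 7 Appendix

This Appendix contains the constructions for Theorems 4 and 8.

### Proof of Theorem 4

Each candidate will choose between popular employers, which a small part of the population can already saturate, and private employers that only she can match with. Moving candidates to their private employers raises welfare. It also shortens the queues at the popular employers, which makes deviating more attractive.

**Parameters.** Let $t=1-\sqrt\epsilon$ and fix $\delta\in(0,t/2)$. Define
$$\psi(s)=\mathbb E[w(1+\mathrm{Poi}(s))],\qquad\Psi(s)=\int_0^s\psi=\mathbb E[W(\mathrm{Poi}(s))]\le W(s).$$
The derivatives $\psi'$ and $\psi''$ are Poisson averages of the first and second differences of $w$. Hence $\psi$ is non-increasing, convex and 1-Lipschitz. We choose integers $M$ and $L$ such that

$$V(2M)\le(1+\delta)V(M),\qquad\Psi(\delta L)\ge(1-\delta)W(L). \tag{10}$$

Such an $M$ exists because $V(2M)-V(M)\le Mv(M+1)$ and $\mu(v)=1$. To find $L$, take an integer $K$, use $\mu(w)=1$ to choose $n_0$ with $n_0w(n_0+1)\le W(n_0)/K^2$, and put $L=Kn_0$. Then
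$$W(L)\le(1+1/K)W(n_0),\qquad \Psi(\delta L)\ge W(n_0)\,\mathbb P\big(\mathrm{Poi}(\delta Kn_0)\ge n_0\big).$$
By Chebyshev's inequality the probability tends to $1$ as $K\to\infty$, uniformly in $n_0$. So (10) holds for large $K$.

Write $\Omega=W(L)$ and $g(s)=t\,\psi(ts)$. By (10),

$$(1-\delta)\Omega\le\Psi(s)\le\Omega\quad\text{for }s\in[\delta L,L],\qquad L\,g(L)\le2\delta\Omega. \tag{11}$$

The second claim follows from $\frac t2L\,\psi(tL)\le\Psi(tL)-\Psi(\delta L)\le\delta\Omega$. Note also that $\int_0^sg=\Psi(ts)$.

**The market.** Let $n$ be a large even integer, and set $h=L/n$ and $a=h/V(M)$. There are $n$ blocks of $M$ candidates each.

- There are $M$ *popular* employers, with $r(c,j)=a$ and $r(j,c)=1$ for all $c$. They order the candidates by increasing block number.
- Each candidate $c$ in block $i$ has $M$ *private* employers, with $r(c,j)=a\,g(ih)$ and $r(j,c)=1$.

All other preferences are zero. Since $g<1$, naive rankings begin with the popular employers. We break ties so that the candidates of each block see the $M$ cyclic shifts of these employers.

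Below, $o(1)$ refers to $n\to\infty$ with $t,\delta,M,L$ fixed, and is uniform over policies. Given a profile, the number of applications that a popular employer receives from any set of candidates is a sum of independent Bernoulli variables. Their parameters are at most $a$ and sum to at most $nMa\le LM$. By Le Cam's inequality [11], the total variation distance to the Poisson law with the same mean is at most the sum of the squared parameters. This is at most $aLM=o(1)$.

**The optimum.** Let the first $n/2$ blocks rank their private employers first, and let the other blocks use their naive rankings. The private employers produce at least $M\Psi(tL/2)-o(1)$ matches. Each popular employer receives $L/2$ expected applications from the last $n/2$ blocks, and so produces at least $\Psi(L/2)-o(1)$ matches. By (11), for large $n$,

$$\mathbf{OPT}\ge(2-3\delta)M\Omega. \tag{12}$$

**The welfare of a policy.** Fix any policy $\pi$. Let $MV(M)x_i$ be the expected total examination that block $i$ gives to popular employers, so that $x_i\in[0,1]$. Put $x(s)=x_i$ for $s\in((i-1)h,ih]$, and define
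$$X(s)=\int_0^sx,\qquad\xi=\frac1\Omega\int_0^Lx\,g .$$
Blocks $1,\dots,i$ send $MX(ih)$ expected applications to popular employers. By concavity, these employers produce at most $MW(X(L))\le M\Omega$ matches in total.

A candidate gives total examination at most $V(2M)$ to her popular and private employers together. By (10), block $i$ thus obtains at most $Mh(1+\delta-x_i)g(ih)$ private matches. Since $g$ is non-increasing and $\int_0^Lg\le\Omega$,

$$\mathbf{SW}(\pi)\le(2+\delta-\xi)M\Omega. \tag{13}$$

**The value of deviating.** Given the profile drawn from $\pi$, let $\Lambda_{j,i}$ be the expected number of applications to the popular employer $j$ from blocks $1,\dots,i$. Only these applications can precede a deviating candidate of block $i$. Hence $j$ examines her with probability at least $\mathbb E[\psi(\Lambda_{j,i})]-o(1)$.

The $M$ naive rankings of a block give each popular employer total examination $V(M)$. The deviation utilities in block $i$ therefore sum to at least
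$$h\sum_{j\text{ popular}}\big(\mathbb E[\psi(\Lambda_{j,i})]-o(1)\big)\ge Mh\big(\psi(X(ih))-o(1)\big).$$
Here we applied Jensen's inequality over both $j$ and the profile, so correlation in $\pi$ is allowed. Since $\psi$ and $X$ are 1-Lipschitz, summing over the blocks gives
$$\sum_cU_c(Q^c_{naive},\pi)\ge M\int_0^L\psi(X(s))\,ds-o(1).$$
The tangent to $\psi$ at $ts$ gives
$$\psi(X(s))\ge\frac{g(s)}t+\frac{g'(s)}{t^2}\big(X(s)-ts\big).$$
Integrating by parts and using $X(L)\ge0$ and (11),
$$\int_0^L\psi(X(s))\,ds\ge\frac2t\Psi(tL)-\frac{\xi\Omega}{t^2}+\frac{g(L)(X(L)-tL)}{t^2}\ge\Big(\frac{2-4\delta}t-\frac\xi{t^2}\Big)\Omega .$$
Thus, for large $n$,

$$\sum_cU_c(Q^c_{naive},\pi)\ge\Big(\frac{2-5\delta}t-\frac\xi{t^2}\Big)M\Omega. \tag{14}$$

**Conclusion.** Suppose that $\pi$ is weakly $\epsilon$-stable. Since $1-\epsilon=t(2-t)$, inequalities (2), (13) and (14) give
$$2+\delta-\xi\ge(2-t)(2-5\delta)-\frac{2-t}t\,\xi .$$
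Rearranging yields $\frac{2(1-t)}t\,\xi\ge2(1-t)-11\delta$, and hence $\xi\ge t-6\delta/\sqrt\epsilon$. By (12) and (13),
$$\frac{\mathbf{SW}(\pi)}{\mathbf{OPT}}\le\frac{1+\sqrt\epsilon+\delta+6\delta/\sqrt\epsilon}{2-3\delta}.$$
Choosing $\delta$ small enough proves the theorem. □

### Proof of Theorem 8

We build a cascade in which candidates who leave their own employers displace others, who then leave in turn. Write $\mu=\mu(w)>0$ and $\zeta=\sqrt\epsilon$. Constants in $O(\cdot)$ depend only on $w$. By enlarging $K_w$, we may assume that $\zeta$ is below a small constant that depends on $w$.

**Parameters.** We choose integers $n\le n'$ with $w(n')>0$, and a number $\omega>0$, such that

$$\omega\ge\mathbb E\big[w(1+\mathrm{Bin}(n',1-\zeta))\big],\qquad W(n)\ge(1-3\zeta)W(n'),\qquad n\omega\le(1-\mu+O(\zeta))W(n'). \tag{15}$$

If the infimum defining $\mu$ is attained, let $n=n'$ be the smallest minimizer, which has $w(n)>0$. Then $\omega=w(n+1)+n\zeta$ satisfies (15).

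Otherwise $w$ is positive, and there are arbitrarily large $n$ with $nw(n+1)\le(1-\mu+\zeta)W(n)$. Set
$$n'=\lceil n/(1-2\zeta)\rceil,\qquad \omega=w(n+1)+\mathbb P\big(\mathrm{Bin}(n',1-\zeta)<n\big).$$
The probability decays exponentially in $n$, so it is at most $\zeta/n$ for large $n$. Also $W(n)/W(n')\ge n/n'\ge1-3\zeta$ for large $n$. This gives (15).

**The market.** There are $H$ levels of employers. Each such employer $j$ has a scale $b_j>0$, together with $n'$ *visitors* whom it orders first and $n$ *residents* whom it orders next. For these candidates, $r(c,j)=1$ and $r(j,c)=b_j$. We call $j$ the *home* of its residents.

- The $k$-th visitor of an employer $j$ at level $1$ has a private home employer $j'$, with $r(c,j')=1$ and $r(j',c)=(1-\zeta)b_jw(k)$.
- For $\ell>1$, the visitors of level $\ell$ are exactly the residents of level $\ell-1$. The home of the $k$-th visitor of $j$ has scale $(1-\zeta)b_jw(k)/\omega$.
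- The residents of level $H$ visit no employer.

All other preferences are zero. To realize this structure, start with one group of $n^H$ employers of equal scale at level $H$. Given a group of $n^\ell$ employers of equal scale at level $\ell>1$, and an index $k\le n'$, split their $k$-th visitors into $n^{\ell-1}$ sets of size $n$. Make these sets the residents of a new group of $n^{\ell-1}$ employers at level $\ell-1$. Finally, multiply all $r(j,c)$ by a common constant so that they are at most $1$.

**Stable policies.** Fix an independent $\epsilon$-stable policy. We show by induction on the level that every visitor applies to the employer she visits with probability at least $1-\zeta$.

By ranking $j$ first, the $k$-th visitor of $j$ obtains some utility $D\ge b_jw(k)>0$. By ranking her home first she obtains at most $(1-\zeta)b_jw(k)$. At level $1$ this holds by construction. At higher levels, the $n'$ visitors of her home apply there independently with probability at least $1-\zeta$ each, so by (15) she is examined with probability at most $\omega$. Any other top choice gives her nothing. If she fails to rank $j$ first with probability $y$, her utility is therefore at most $(1-\zeta y)D$. Stability gives $\zeta y\le\epsilon$, that is, $y\le\zeta$.

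**Welfare.** Let $S_\ell=W(n')\sum_{j\text{ at level }\ell}b_j$ and $S=\sum_\ell S_\ell$. Summing the home scales over the visitors of level $\ell+1$ shows that $S_{\ell+1}=\rho S_\ell$, where
$$\rho=\frac{n\omega}{(1-\zeta)W(n')}\le1-\mu+O(\zeta)<1 .$$
Hence $S_1\ge(1-\rho)S\ge(\mu-O(\zeta))S$, and we can choose $H$ so that $S_H\le\zeta S$.

Under the stable policy, an employer $j$ at a level $\ell<H$ receives at most $(1+\zeta)n'$ applications in expectation. By concavity, it produces at most $(1+\zeta)b_jW(n')$ matches. An employer at level $H$ produces at most $2b_jW(n')$ matches, and the private employers produce at most $\zeta S_1$ in total. Thus $\mathbf{SW}\le(1+3\zeta)S$.

Sending every candidate to her home gives
$$\mathbf{OPT}\ge(1-\zeta)S_1+(1-3\zeta)S\ge(1+\mu-O(\zeta))S .$$
The ratio $\mathbf{SW}/\mathbf{OPT}$ is therefore at most $1/(1+\mu)+O(\sqrt\epsilon)$. □
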